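# The joint limit laws of empirical distortion risk functionals and their domains of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-in estimator of a distortion risk functional is an L-statistic with nonnegative weights. For i.i.d. data, an arbitrary distortion function and an arbitrary distribution, we determine all its limit laws and give necessary and sufficient conditions for convergence to each of them. There are two provisos: convergence is required to hold jointly with the central, intermediate and extreme parts of the sample, and the norming constants may decrease at most polynomially. Every limit is the sum of four independent terms: an integral of powers of a Brownian bridge, two integrals of powers of Poisson processes, and a normal variable. Every admissible combination occurs. The stable laws, the extreme value laws and Smirnov's laws for quantiles are special cases. As a corollary, which needs neither proviso, we obtain a necessary and sufficient condition for root-$n$ asymptotic linearity.

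*AMS subject classifications:* 60F05, 62G20, 62G30, 62G32

*Keywords:* L-statistic; Domain of attraction; Functional delta method; Weighted empirical process; Association; Distortion risk measure

## 1. Introduction

The subject of this article is the estimation of

$$\rho_g(F):=\int_{\mathbb R}\big(g(F(t))-\mathbb 1_{\{t\ge0\}}\big)\,dt,\tag{1}$$

where $F$ is a distribution function (df) and $g:[0,1]\to[0,1]$ is a distortion function, that is, $g$ is nondecreasing with $g(0)=0$ and $g(1)=1$. If $F_n$ is the empirical df of i.i.d. observations $X_1,\dots,X_n$ from $F$, the plug-in estimator is the L-statistic

$$\rho_g(F_n)=-\sum_{i=1}^n\Big(g\big(\tfrac in\big)-g\big(\tfrac{i-1}n\big)\Big)X_{i:n}.\tag{2}$$

It is defined even when (1) diverges. We ask which limits $(\rho_g(F_n)-b_n)/a_n$ can have, and for which pairs $(g,F)$ they occur.

For three choices of $g$ the answer is classical. The sample mean leads to the stable laws [8], the sample minimum to the extreme value laws [7,9], and a sample quantile to the laws of Smirnov [15]. Trimmed means were treated by Stigler [16] and by Csörgő, Haeusler and Mason [5]. For more general weights there are many sufficient conditions for asymptotic normality; see [2,14,17]. The closest earlier work is that of Mason and Shorack [12], who obtained necessary and sufficient conditions for asymptotic normality and described subsequential limits. They allow any $F$, but require $g$ to have a density that is regular in the interior and regularly varying at the endpoints.

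Beutner and Zähle [1] approached (2) through a modified functional delta method (FDM), in which the tails are controlled by a weighted norm on the tangent space; see also [10]. Their method extends to dependent, smoothed and censored data. Its hypotheses are only sufficient, however, and they combine differentiability of $g$ with a moment condition on $F$. This leaves open when the conclusion of the FDM is true, and what happens when it is false.

We answer both questions for i.i.d. data, with no assumption on $g$ or $F$. We do restrict the mode of convergence. As in every application of the FDM, the statistic is required to converge jointly with the sample (Definition 2.1). We also exclude norming constants that decrease faster than polynomially. Theorem 2.3 then identifies the limits and their domains of attraction, and Theorem 2.4 shows that none of these domains is empty.

Regularity thus becomes a conclusion. If the smallest observations contribute to the limit, then $g$ must be regularly varying at $0$ and $F$ must lie in an extreme value domain of attraction. If the central observations contribute, then $\rho_g$ must have a directional derivative of some order $\beta\ge0$. Corollary 2.6 characterizes the case in which the estimator is asymptotically linear.

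Splitting a statistic into two Poisson parts and a Gaussian part is the approach of [4,5,12], and we use Newman's method [13] for associated variables. Monotonicity takes the place of smoothness in our proofs. It lets us deduce moment bounds at sample size $n$ from tightness at smaller sample sizes. The results are stated in Section 2, illustrated in Section 3 and proved in Sections 4 and 5.

In financial terms, $\rho_g(F)$ is the capital requirement for a position with df $F$. The Value-at-Risk corresponds to $g=\mathbb 1_{(\alpha,1]}$ and the Average Value-at-Risk to $g(x)=(x/\alpha)\wedge1$. Our results say which part of the sample produces the error in an estimated capital requirement, and what law this error has.

## 2. Joint convergence, and the limit laws of $\rho_g(F_n)$

Write $X_i=F^{\leftarrow}(U_i)$, where $F^\leftarrow$ is the left-continuous inverse and the $U_i$ are i.i.d. uniform on $(0,1)$ with empirical df $G_n$. Let $\mu$ be the measure on $(0,1)$ with $\mu([s,u))=F^\leftarrow(u)-F^\leftarrow(s)$. Since $F_n=G_n\circ F$,

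$$\rho_g(F_n)=-F^\leftarrow(\tfrac12)+\int\big(g(G_n(s))-\mathbb 1_{\{s\ge1/2\}}\big)\,\mu(ds).\tag{3}$$

Extend $g$ by $0$ and $1$ outside $[0,1]$, and set

$$\sigma(s):=\sqrt{s(1-s)},\qquad \ell(s):=\log\frac s{1-s},\qquad I_j:=\{s:j\le\ell(s)<j+1\},\quad j\in\mathbb Z.$$

Let $\alpha_n(s):=\sqrt n(G_n(s)-s)$ and $\xi_n:=\alpha_n/\sigma$. The extremes are recorded by $T_n:=(nU_{k:n})_{k}$ and $T_n':=(n(1-U_{n+1-k:n}))_k$, padded with zeros to infinite sequences. It is well known that $(\alpha_n,T_n,T'_n)$ converges in law to $(B,T,T')$, where $B$ is a Brownian bridge, $T,T'$ are the arrival times of standard Poisson processes $N,N'$, and all three are independent. Put $\xi:=B/\sigma$. A sequence $(s_n)$ is *intermediate* if $\sigma(s_n)\to0$ and $n\sigma^2(s_n)\to\infty$.

Let $Z_n:=(\rho_g(F_n)-b_n)/a_n$, where $a_n>0$ and

$$\sup\{a_n/a_{n'}:n\le n'\le2n\}<\infty.\tag{4}$$

Every regularly varying sequence satisfies (4).

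**Definition 2.1** (*Joint convergence*). We say that $Z_n$ *converges jointly with the sample* if $(Z_n,\alpha_n,T_n,T_n')$ converges in law, and $(Z_n,\xi_n(s_n))$ converges in law for every intermediate sequence $(s_n)$.

This holds whenever $(\alpha_n,Z_n)$ converges in law to $(B,\Phi(B))$ for a measurable map $\Phi$, because $\alpha_n$ is asymptotically independent of the other variables involved. In particular, it holds whenever the FDM applies.

Below, $y_\pm$ denote the positive and negative parts of $y$, and $0^0:=0$.

**Definition 2.2** (*Admissible parameters*). A parameter consists of $\kappa\in\mathbb R$, measures $m_+,m_-$ on $(0,1)$, and numbers $c,r,c',r',\tau\ge0$. It is *admissible* if

(i) $\sum_j\big(m_+(I_j)+m_-(I_j)\big)^2<\infty$,

(ii) $m_+=m_-=0$ and $\tau=0$ if $\kappa>0$,

(iii) $r=r'=0$ if $\kappa\le-1/2$.

Given such a parameter, put $\beta:=-2\kappa$, $\gamma:=\kappa+r$, $\gamma':=\kappa+r'$, and

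$$D:=\int\big(\xi_+^\beta-\mathbb E\xi_+^\beta\big)\,dm_+-\int\big(\xi_-^\beta-\mathbb E\xi_-^\beta\big)\,dm_-,\tag{5}$$

$$S:=\int_0^\infty\big(N(x)^r-\mathbb 1_{\{x\ge1\}}\mathbb E[N(x)^r]\big)\,x^{-\gamma-1}dx.\tag{6}$$

Define $S'$ likewise from $N',r',\gamma'$. By (i) and (A.3), the integrals in (5) exist as $L^2$-limits of integrals over compact intervals. The part of (6) over $[1,\infty)$ converges in $L^2$ by (iii), since $N(x)^r$ has standard deviation $O(x^{r-1/2})$ if $r>0$ and $O(e^{-x/2})$ if $r=0$.

The domains of attraction involve the oscillations

$$w_{n,j}:=\frac1{a_n}\int_{I_j\cap J_n}\Big[g\Big(s+\frac{\sigma(s)}{\sqrt n}\Big)-g\Big(s-\frac{\sigma(s)}{\sqrt n}\Big)\Big]\mu(ds),\qquad J_n:=\Big[\frac1{n+1},\frac n{n+1}\Big].\tag{7}$$

As for sums, they also involve truncated moments. Let $\tilde G_n(s)$ be the point of $[s-\sigma^2(s)/4,\,s+\sigma^2(s)/4]$ nearest to $G_n(s)$. For Borel sets $A\subset A_n:=[32/n,1-32/n]$ put

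$$Y_n(A):=\frac1{a_n}\int_A\big(g(\tilde G_n)-\mathbb Eg(\tilde G_n)\big)\,d\mu.\tag{8}$$

For $K\ge32$ and $n>K^2$ let $C_K:=[1/K,1-1/K]$, $M_{n,K}:=[K/n,1-K/n]\setminus C_K$, and

$$v_n(K):=\operatorname{Var}Y_n(M_{n,K}),\qquad b_n(K):=-F^\leftarrow(\tfrac12)+\int_{[K/n,1-K/n]}\big(\mathbb Eg(\tilde G_n(s))-\mathbb 1_{\{s\ge1/2\}}\big)\mu(ds).\tag{9}$$

Consider the following conditions on the center, the left end, the right end and the intermediate range.

**(C)** With $H_y:=y_+^\beta m_+-y_-^\beta m_-$, we have for all $y,y'\ne0$, vaguely on $(0,1)$,

$$\frac1{a_n}\Big[g\Big(s+\frac{y\sigma(s)}{\sqrt n}\Big)-g\Big(s+\frac{y'\sigma(s)}{\sqrt n}\Big)\Big]\mu(ds)\to H_y-H_{y'}.$$

**(L)** For all $k\in\mathbb N$ and $0<x<x'$,

$$\frac{g(k/n)}{a_n}\Big(F^\leftarrow\big(\tfrac{x'}n\big)-F^\leftarrow\big(\tfrac xn\big)\Big)\to c\,k^r\int_x^{x'}u^{-\gamma-1}du.$$

**(R)** Condition (L) holds with $1-g(1-\cdot)$, $-F^\leftarrow(1-\cdot)$, $c',r',\gamma'$ in place of $g,F^\leftarrow,c,r,\gamma$.

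**(I1)** $\sup_n\sum_jw_{n,j}^2<\infty$.

**(I2)** $\lim_{J\to\infty}\limsup_n\max_{J\le|j|\le\log n-J}w_{n,j}=0$.

**(I3)** $\lim_{K\to\infty}\limsup_n|v_n(K)-\tau^2|=0$.

**Theorem 2.3** (*Limit laws and domains of attraction*). *Let $g$ be any distortion function, let $F$ be any df, and let $(a_n)$ satisfy (4). There are constants $b_n$ for which $Z_n$ converges jointly with the sample if and only if* (C), (L), (R) *and* (I1)–(I3) *hold for some admissible parameter. In this case the limit is, up to an additive constant,*

$$Z=D+cS-c'S'+\tau\zeta,\tag{10}$$

*where $\zeta$ is standard normal and independent of $(B,N,N')$. Unless $m_+,m_-,c,c'$ all vanish, $(a_n)$ is regularly varying with index $\kappa$. If $c=c'=0$, one may take $b_n=b_n(32)$, and the additive constant is then zero.*

**Theorem 2.4** (*Every admissible law occurs*). *For every admissible parameter there are $g$, $F$ and a regularly varying sequence $(a_n)$ satisfying* (C), (L), (R) *and* (I1)–(I3).

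**Remark 2.5.** The limit is a function of $B$, as the FDM would predict, exactly when $c=c'=\tau=0$. Theorem 2.3 makes no assertion about convergence in law that is not joint, and we do not know whether further laws can arise in that way under (4). ◇

**Corollary 2.6** (*Asymptotic linearity*). *Let $g$ and $F$ be arbitrary, and let $a_n=n^{-1/2}$. There are constants $b_n$ and a centered $\psi\in L^2(F)$ with*

$$\rho_g(F_n)=b_n+\frac1n\sum_{i=1}^n\psi(X_i)+o_{\mathbb P}(n^{-1/2})\tag{11}$$

*if and only if*

(a) *for some locally finite measure $m$ and all $y$, $\ \sqrt n\,[g(s+y\sigma(s)/\sqrt n)-g(s)]\mu(ds)\to y\,m(ds)$ vaguely on $(0,1)$,*

(b) *$\sqrt n\,g(k/n)\big(F^\leftarrow(k/n)-F^\leftarrow(1/(kn))\big)\to0$ for all $k\in\mathbb N$, and likewise at the right end,*

(c) *$\lim_{J\to\infty}\limsup_n\sum_{|j|>J}w_{n,j}^2=0$.*

*Then $\psi(x)=\int(\mathbb 1_{\{F(x)\le s\}}-s)\,\sigma(s)^{-1}m(ds)$, as an $L^2$-limit. One may take $b_n=\rho_g(F)$ if and only if, in addition, $\sqrt n\,(b_n(32)-\rho_g(F))\to0$.*

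**Proof.** Under (11), $(\alpha_n,Z_n)$ converges to $(B,Z)$, where $Z$ is a Wiener integral of $B$. Theorem 2.3 therefore applies with $\beta=1$ and $c=c'=\tau=0$. This gives (b).

Let $h\ge0$ be smooth with compact support in $(0,1)$. Replacing $B$ by $B+\sigma h$ changes a Wiener integral by a constant. It changes $D$ by $\int h\,dm_+$ if $\xi>0$ on the support of $h$, and by $\int h\,dm_-$ if $\xi+h<0$ there. Both events have positive probability, so $m_+=m_-$. Letting $y'\to0$ from both sides in (C) gives (a). Finally, (c) follows from (A.6) and $\tau=0$ for the blocks inside $M_{n,K}$, and from (b) for the blocks that meet $(0,K/n)$ or $(1-K/n,1)$.

Conversely, (a)–(c) imply (C), (L), (R), (I1) and (I2) with $\kappa=-1/2$, $m_\pm=m$ and $c=c'=0$. Fatou's lemma gives (i). By (A.5), Minkowski's inequality and dominated convergence, (c) also holds for the numbers $u_{n,j}$ of Lemma A.4. Hence (A.6) gives (I3) with $\tau=0$. With $b_n=b_n(32)$ we obtain $Z_n\to\int\xi\,dm$ jointly with $\alpha_n$.

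For $s$ in the support of $\mu$ we have $\mathbb 1_{\{F(X_i)\le s\}}=\mathbb 1_{\{U_i\le s\}}$ almost surely. Thus $n^{-1/2}\sum_i\psi(X_i)$ converges, jointly with $\alpha_n$, to the same function of $B$. This proves (11) and the statement on centering. □

## 3. Examples

### 3.1. The classical laws

For $g(x)=x$ we have $r=r'=1$, and $cS-c'S'$ is the Poisson representation [4,11] of a stable law with index $1/\gamma$. The restriction $\kappa>-1/2$ says that the index is less than $2$, and (L), (R) are the usual tail conditions.

For $g=\mathbb 1_{(0,1]}$ we have $r=0$. Up to a constant, $S$ equals $(T_1^{-\gamma}-1)/\gamma$, or $-\log T_1$ if $\gamma=0$, where $T_1$ is the first arrival time of $N$. Condition (L) is the quantile criterion for an extreme value domain of attraction [9].

For the Value-at-Risk, $m_\pm$ are multiples of the point mass at $\alpha$, and (5) gives Smirnov's laws. The two-point law corresponds to $\beta=0$.

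For the Average Value-at-Risk and $F$ with finite variance, $\beta=1$ and $m_--m_+$ is a point mass at $\alpha$, proportional to the length of $\{F=\alpha\}$. This is the effect found by Stigler [16] for trimmed means.

### 3.2. Arbitrary distortions of a regular distribution

Suppose that $F^\leftarrow$ has a continuous positive derivative $q$, and that $q(u)/q(s)$ is bounded for $|\ell(u)-\ell(s)|\le1$. This covers the normal, exponential, Student and Pareto laws. Then, for *every* distortion function $g$, singular or not, (11) holds for some $b_n$ and $\psi$ if and only if

$$\iint_{(0,1)^2}(s\wedge u-su)\,q(s)q(u)\,dg(s)\,dg(u)<\infty$$

and both $\sqrt s\,g(s)q(s)$ and $\sqrt s\,(1-g(1-s))q(1-s)$ tend to $0$ as $s\downarrow0$.

Indeed, Fubini's theorem gives (a) with $dm=\sigma q\,dg$. It also gives $w_{n,j}\le Cm(I_{j-1}\cup I_j\cup I_{j+1})$ for $I_j\subset A_n$. The double integral is finite if and only if $\sum_jm(I_j)^2<\infty$. The two limit relations are equivalent to (b), which controls the remaining blocks in (c).

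### 3.3. Further limit laws

Take $\kappa=0$, let $m_+$ be Lebesgue measure, and let the other components vanish. Then $D+1/2$ is the time that a Brownian bridge spends above zero, which is uniformly distributed. By Theorem 2.4, there is a fixed pair $(g,F)$ whose L-statistic has a uniform limit law along the full sequence of sample sizes.

For $-1/2<\kappa\le0$, all four terms of (10) can be present at once, with arbitrary exponents $r$ and $r'$.

## 4. Proof of Theorem 2.3

The letter $C$ denotes constants that may change from line to line. Auxiliary facts are collected in the Appendix.

Let $\bar g$ be the right-continuous version of $g$. Define measures on $(0,1)\times\mathbb R$ and on $(0,\infty)$ by

$$\nu_n(A\times(y',y]):=\frac1{a_n}\int_A\Big[\bar g\Big(s+\frac{y\sigma}{\sqrt n}\Big)-\bar g\Big(s+\frac{y'\sigma}{\sqrt n}\Big)\Big]d\mu,\qquad P_{n,k}(A):=\frac{g(k/n)\,\mu(A/n)}{a_n}.$$

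Conditions (C) and (L) say that these measures converge vaguely to specified limits.

We repeatedly use the following observation. Suppose that $\nu_n\to\nu$ vaguely, that $A$ is a compact interval, and that $f_n\to f$, $f_n'\to f'$ uniformly on $A$ with continuous limits. If $\nu$ charges neither $\partial A\times\mathbb R$ nor the graphs of $f,f'$, then

$$\frac1{a_n}\int_A\Big[g\Big(s+\frac{\sigma f_n}{\sqrt n}\Big)-g\Big(s+\frac{\sigma f'_n}{\sqrt n}\Big)\Big]d\mu\to\int_{A\times\mathbb R}\big(\mathbb 1_{\{y\le f(s)\}}-\mathbb 1_{\{y\le f'(s)\}}\big)\,d\nu.\tag{12}$$

This follows from the portmanteau theorem, after enclosing $f_n$ between $f\pm\varepsilon$ and $f_n'$ between $f'\pm\varepsilon$.

### 4.1. Sufficiency

Fix a sequence $\mathcal K$ of numbers $K\ge32$, increasing to infinity, with $m_\pm(\partial C_K)=0$.

**Proposition 4.1.** *Assume (4),* (C), (L), (R), (I1) *and* (I2) *for an admissible parameter. Then $v_n(K)$ is uniformly bounded. If $K_n\in\mathcal K$ tends to infinity sufficiently slowly, there are constants $b_n$ such that, for every intermediate $(s_n)$ and along every subsequence on which $v_n(K_n)\to v$,*

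$$\big(Z_n,\alpha_n,T_n,T_n',\xi_n(s_n)\big)\xrightarrow{d}\big(D+cS-c'S'+\sqrt v\,\zeta,\ B,\ T,\ T',\ \eta\big).$$

*Here $\zeta,\eta$ are standard normal, and $B,T,T',\zeta,\eta$ are independent. If $c=c'=0$, one may take $b_n=b_n(32)$.*

**Proof.** By (I1) and (A.5), $\sum_ju_{n,j}^2$ is bounded. By (A.6), so is $v_n(K)$.

The process $G_n(s)/s$ is a reverse martingale. Doob's inequality, applied at both ends, shows that $\tilde G_n=G_n$ on $[K/n,1-K/n]$ with probability at least $1-128/K$. On this event, (3) gives

$$\frac{\rho_g(F_n)-b_n(K)}{a_n}=Y_n(C_K)+E_n(K)-E_n'(K)+Y_n(M_{n,K}),\tag{13}$$

where $E_n(K):=a_n^{-1}\int_{(0,K/n)}g(G_n)\,d\mu$, and $E'_n(K)$ is its counterpart at the right end.

Fix $K\in\mathcal K$. Apply (12) with $f_n=\xi_n$ and $f_n'=-1$, using an almost sure representation. The graph of $\xi$ is almost surely a $\nu$-null set by Fubini's theorem. Since $Y_n(C_K)$ is centered and bounded in $L^2$, it converges to the part of (5) over $C_K$. Moreover,

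$$E_n(K)=\sum_{k\ge1}P_{n,k}\big([nU_{k:n},nU_{k+1:n})\cap(0,K)\big)\xrightarrow{d}c\int_0^KN(x)^rx^{-\gamma-1}dx,$$

where $U_{n+1:n}:=1$, and similarly for $E_n'(K)$. These convergences hold jointly with $(\alpha_n,T_n,T_n')$. If $K_n\to\infty$ sufficiently slowly, the sum of the first three terms on the right of (13) therefore converges, after centering, to $D+cS-c'S'$. If $c=c'=0$, no centering is needed. In that case (L) and (R) also give $b_n(K)-b_n(32)=o(a_n)$ for each $K$, and hence for slowly growing $K_n$.

It remains to treat $V_n:=Y_n(M_{n,K_n})$. Let $\varepsilon_n$ be the largest $u_{n,j}$ among the blocks that meet $M_{n,K_n}$. By (I2), (A.5) and dominated convergence, $\varepsilon_n\to0$. Lemma A.2, applied to the variables $Y_n(M_{n,K_n}\cap I_j)$, gives $V_n\to\sqrt v\,\zeta$ in law. By (A.3),

$$0\le\operatorname{Cov}(V_n,\xi_n(s))\le C\varepsilon_n\qquad\text{for all }s\in(0,1).$$

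By (A.1), $V_n$ is thus asymptotically independent of any finite number of values of $\xi_n$, taken at points that may depend on $n$. Fixed points, together with points $x/n$ and $1-x/n$, determine $B,N,N'$ in the limit. Hence $\zeta$ is independent of $(B,N,N',\eta)$. The same inequality shows that $\eta$ is independent of $(B,N,N')$. □

Under (I3) we can choose $K_n$ so that also $v_n(K_n)\to\tau^2$. This proves sufficiency.

### 4.2. Necessity

Assume that $Z_n$ converges jointly with the sample, with limit $Z$. Statements about the left end apply to the right end by symmetry.

*Step 1: Boundedness.* By Lemma A.3, the contribution $a_n^{-1}\int_Ag(G_n)\,d\mu$ of a relatively compact set $A$, which may depend on $n$, is tight after centering at its median.

For a fixed compact $A$, the events $\{\xi_n>y+1\text{ on }A\}$ and $\{\xi_n<-y-1\text{ on }A\}$ have probabilities bounded away from zero. Hence $\nu_n(A\times[-y,y])$ is bounded. The events $\{nG_n(x/n)\ge k\}$ and $\{G_n(x'/n)=0\}$ show in the same way that $P_{n,k}([x,x'])$ is bounded. The events in Lemma A.1 show that $\max_jw_{n,j}$ is bounded.

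Suppose that $W_n^2:=\sum_jw_{n,j}^2\to\infty$ along a subsequence. Let $\hat\xi_n:=(-1)\vee(\xi_n\wedge1)$ and

$$V_{n,j}:=a_n^{-1}\int_{I_j\cap J_n}g\big(s+\sigma\hat\xi_n/\sqrt n\big)\,d\mu.$$

Both $\sum_jV_{n,j}$ and $Z_n-\sum_jV_{n,j}$ are increasing functions of $G_n$, so the former is tight after centering. Each $V_{n,j}$ takes values in an interval of length $w_{n,j}$, and by Lemma A.1 it equals each endpoint with probability at least $p$. By association, $\operatorname{Var}\sum_jV_{n,j}\ge p^2W_n^2$. Now (A.3) and Lemma A.2 show that $\sum_j(V_{n,j}-\mathbb EV_{n,j})/W_n$ has a nondegenerate normal limit along a further subsequence. This contradicts tightness, and (I1) follows.

*Step 2: The measures $\nu_n$ converge.* We use Le Cam's third lemma [18, Theorem 6.6] in the following form. If random elements converge in law jointly with likelihood ratios whose limit has mean one, then they also converge in law under the alternatives.

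Let $h$ be smooth, of constant sign, and compactly supported in $(0,1)$. For large $n$ the map $\phi_n(s):=s+\sigma(s)h(s)/\sqrt n$ is a strictly increasing df. The sample $\phi_n^{-1}(U_i)$ has df $\phi_n$ and empirical df $G_n\circ\phi_n$. Let $Z_n^h$ be the statistic computed from it. The log-likelihood ratio of this alternative is

$$-\int(\sigma h)''\alpha_n\,ds-\frac12\int\big((\sigma h)'\big)^2ds+o_{\mathbb P}(1).$$

The empirical process of the new sample is $\alpha_n+\sigma h+o_{\mathbb P}(1)$, uniformly. Hence $(\alpha_n,Z_n^h)$ converges in law along the full sequence.

Let $\nu$ be a vague limit point of $(\nu_n)$. By (12), the limit of $(\alpha_n,Z_n^h)$ is $(B,Z+\Delta_h)$, where $\Delta_h$ is the signed $\nu$-measure of the region between the graphs of $\xi$ and $\xi+h$. Given $B$, the conditional law of $Z$ is therefore translated by $\Delta_h$. No probability law on $\mathbb R$ is invariant under a nonzero translation. So any two limit points $\nu,\tilde\nu$ give the same $\Delta_h$ almost surely.

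Choose countably many $h$ that approximate monotonically all functions $\pm z\mathbb 1_{(u,u')}$, with rational $z>0$ and $0<u<u'<1$. Fix a path $\xi$ for which all the corresponding identities hold and all the graphs involved are null sets. Then $\nu$ and $\tilde\nu$ agree on the sets

$$\{(s,y):u<s<u',\ 0<\pm(y-\xi(s))<z\},$$

and so $\nu=\tilde\nu$.

*Step 3: The measures $P_{n,k}$ converge.* Let $\vartheta$ be an increasing diffeomorphism of $(0,\infty)$ with $\vartheta(x)\ge x$, equal to the identity outside a compact interval $A$. Repeat Step 2 with $\phi_n(s):=\vartheta(ns)/n$. The likelihood ratio $\prod_i\vartheta'(nU_i)$ converges to $\prod_k\vartheta'(T_k)$, where $T=(T_k)$, and this limit has mean $\exp\int(\vartheta'-1)=1$.

Let $(P_k)_k$ be a limit point of $(P_{n,k})_k$, and put $\pi_k:=P_k-P_{k-1}$ with $P_0:=0$. The conditional law of $Z$ given $T$ is now translated by

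$$\sum_k\pi_k\big([\vartheta^{-1}(T_k),T_k)\big).$$

This sum is almost surely the same for any two limit points. On the event that $T_k$ is the only arrival time in $A$, it has a single term. Thus $\pi_k([\vartheta^{-1}(x),x))$ is determined for almost all $x\in A$, and by left continuity for all $x$ in the interior of $A$. Every interval $[x',x)$ with $x'>0$ arises in this way. Hence the limit point is unique.

*Step 4: The form of the limits.* Suppose that $\nu\ne0$, and let $n'/n\to\lambda>0$. The measure $\nu_{n'}$ is $a_n/a_{n'}$ times the image of $\nu_n$ under $y\mapsto y\sqrt{n'/n}$. Hence $a_{n'}/a_n$ has a positive finite limit. This limit is continuous and multiplicative in $\lambda$, so it equals $\lambda^\kappa$ for some $\kappa$. With $\beta=-2\kappa$ we get

$$\nu(A\times zA')=z^\beta\nu(A\times A'),\qquad z>0.$$

Since $\nu(A\times[-z,z])$ is nondecreasing in $z$, we have $\beta\ge0$. If $\beta>0$, condition (C) holds with $m_+=\nu(\cdot\times(0,1])$ and $m_-=\nu(\cdot\times[-1,0))$. If $\beta=0$, then $\nu$ is carried by $\{y=0\}$, and (C) holds with $m_+=\nu(\cdot\times\{0\})$ and $m_-=0$.

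Suppose next that $P_{k_0}\ne0$ for some $k_0$. For integers $k,l$,

$$P_{ln,lk}(lA)=\frac{a_n}{a_{ln}}P_{n,k}(A).\tag{14}$$

As $P_{lk_0}\ge P_{k_0}\ne0$, the ratio $a_n/a_{ln}$ has a positive finite limit. Taking $k=1$ and $l=k_0$ shows that $P_1\ne0$. Consequently $g(k/n)/g(1/n)$ converges to some $R(k)$, and $P_k=R(k)P_1$. By (14), $R(lk)=R(l)R(k)$. Since $R$ is nondecreasing, $R(k)=k^r$ for some $r\ge0$.

The inequality $g(k/(n+1))\ge g((k-1)/n)$, valid for $n\ge k$, now gives $g(1/(n+1))/g(1/n)\to1$ on letting first $n$ and then $k$ tend to infinity. By monotonicity, $g$ is regularly varying at $0$ with index $r$.

By (14), each integer dilation multiplies $P_1$ by a constant. The same then holds for rational dilations and, by continuity, for all dilations. Therefore $P_1(dx)=cx^{-\gamma-1}dx$ for some $c>0$ and $\gamma\in\mathbb R$. For a nonzero continuous $f\ge0$ with compact support we have $a_n\sim g(1/n)\int f(ns)\mu(ds)/\int f\,dP_1$. It follows that $(a_n)$ is regularly varying with index $\kappa=\gamma-r$, and (L) holds.

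If $\nu=0$, put $m_\pm=0$. If all $P_k$ vanish, put $c=r=0$. If the limits in the center and at both ends all vanish, put $\kappa=-1/2$.

Condition (i) follows from (I1) and Fatou's lemma, since $m_+(I_j)+m_-(I_j)\le\liminf_n(w_{n,j-1}+w_{n,j})$. For (iii), let $c,r>0$. For fixed $i\ge1$, the expression in (7), integrated over $[e^i/n,e^{i+1}/n)$ instead of $I_j\cap J_n$, converges to

$$c\int_{e^i}^{e^{i+1}}\big((x+\sqrt x)^r-(x-\sqrt x)^r\big)x^{-\gamma-1}dx\ \asymp\ e^{-i(\kappa+1/2)}.$$

These numbers are square summable by (I1). Hence $\kappa>-1/2$.

*Step 5: Condition* (I2). Two intermediate sequences can be interlaced, so the limit $(Z,\eta)$ of $(Z_n,\xi_n(s_n))$ has the same law for all of them. By (A.4), the sequences $n^{-i/(d+1)}$, $1\le i\le d$, give independent limits $\eta_1,\dots,\eta_d$. For bounded $f,h$ and any joint limit point,

$$d\operatorname{Cov}(f(Z),h(\eta))=\operatorname{Cov}\Big(f(Z),\sum_ih(\eta_i)\Big)=O(\sqrt d).$$

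Thus $Z$ and $\eta$ are independent.

Let $|j_n|\to\infty$ and $\log n-|j_n|\to\infty$, and let $s_n$ be the left endpoint of $I_{j_n}$. It suffices to show that $w_{n,j_n}\to0$. Let $G_n^\pm$ have the law of $G_n$ conditioned on $\pm\xi_n(s_n)>x$, and let $\xi_n^\pm,Z_n^\pm$ be computed from $G_n^\pm$. By (A.4), we can fix $x$ so that each of the events $\{\pm\xi_n^\pm\ge1\text{ on }I_{j_n}\}$ eventually has probability at least $2/3$.

Couple the two samples by first drawing their numbers $k^+>k^-$ of points in $(0,s_n]$. With common uniform variables $U_i$, let the $i$th point be $s_nU_i$ if $i\le k^\pm$, and $s_n+(1-s_n)U_i$ otherwise. Then $G_n^+\ge G_n^-$, so $Z_n^+\ge Z_n^-$. Both variables converge in law to $Z$, and hence $Z_n^+-Z_n^-\to0$ in probability. But this difference is at least $w_{n,j_n}$ with probability at least $1/3$. This proves (I2).

*Step 6: Condition* (I3). Proposition 4.1, which does not involve $\tau$, now applies. Every limit point $v$ of $v_n(K_n)$ satisfies

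$$|\mathbb Ee^{itZ}|=|\mathbb Ee^{it(D+cS-c'S')}|\,e^{-vt^2/2}.$$

This determines $v=:\tau^2$. Thus $v_n(K_n)\to\tau^2$ for every sufficiently slowly growing sequence in $\mathcal K$. A diagonal argument gives (I3) along $\mathcal K$. By association, $v_n(K)$ is nonincreasing in $K$, so (I3) holds in full. The proposition also yields (10).

Finally let $\kappa>0$, and put $n(j):=\lceil e^{|j|+1}\rceil$. The sequence $a_nw_{n,j}$ is nonincreasing for $n\ge n(j)$. Together with (I1) and regular variation, this gives $a_nw_{n,j}\le Ca_{n(j)}$ for all $n$. By (A.5), $u_{n,j}\le Ca_{n(j)}/a_n\le C(e^{|j|}/n)^{\kappa/2}$ on the blocks that meet $M_{n,K}$. Hence $v_n(K)\le CK^{-\kappa}$ and $\tau=0$. The parameter is therefore admissible. □

## 5. Proof of Theorem 2.4

We construct purely atomic measures $\mu$ and $dg$. Every locally finite $\mu$ comes from some $F$. It suffices that $dg$ be finite, because a constant factor can be moved from $dg$ to $\mu$. If $m_\pm,c,c',\tau$ all vanish, a degenerate $F$ will do. Put

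$$a(t):=t^{-2\kappa}\exp\big(-\sqrt{\log(1/t)}\big),\qquad a_n:=a(n^{-1/2}).$$

Each of $\nu_n$, $w_{n,j}$ and $Y_n$ is a sum over pairs consisting of a $\mu$-atom and a $g$-atom. The proof of Lemma A.4 applies to any subfamily of pairs, so we can treat different kinds of pairs separately.

*The ends.* If $c>0$, give $\mu$ the mass $2cs^{1-r}a(\sqrt s)$ at each $s=1/(2i)$, $i\ge2$. If $r>0$, give $dg$ the mass $(2i+1)^{-r}-(2i+3)^{-r}$ at $1/(2i+1)$, $i\ge2$. If $r=0$, let $g$ have a unit jump immediately to the right of $0$. Then (L) holds.

Let $r>0$. If the window $s\pm\sigma(s)/\sqrt n$ around a $\mu$-atom $s\in J_n$ contains a $g$-atom, its length is at least of order $s^2$. Its $g$-mass is then at most $Cs^{r-1}\sigma(s)/\sqrt n$. Since $\kappa>-1/2$, the contribution to $w_{n,j}$ is at most

$$C(ns)^{-1/2}a(\sqrt s)/a_n\le C(ns)^{-\varepsilon},\qquad s\in I_j\cap J_n,$$

for some $\varepsilon>0$. If $r=0$, only an atom at $1/(n+1)$ can contribute, and its contribution is bounded. These pairs therefore satisfy (I1) and (I2), and contribute nothing to the limits in (C) and (I3). Treat the right end symmetrically. If $\kappa>0$, the construction is complete.

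*The center and the normal component.* Let $\kappa\le0$. For $l\ge l_0$, with $l_0$ large, define $t_l$ by $a(t_l)=e^{-\sqrt l}$, and put $p_l:=a(t_l)-a(t_{l+1})$. Both $t_l$ and $p_l$ decrease faster than any power of $l$. The measures

$$\lambda_n:=a_n^{-1}\sum_lp_l\,\delta_{t_l\sqrt n}$$

satisfy $\lambda_n((0,y])\to y^\beta$ and $\lambda_n((0,y])\le C(1+y)^C$ for $y>0$.

Choose finitely supported measures $m_\pm^l\to m_\pm$ vaguely, with $m^l_\pm(I_j)\le m_\pm(I_j)$ for all $j$. With $L=L(l):=\lfloor\log\log l\rfloor$, let

$$\chi^l:=\theta L^{-1/2}\sum_{i=L+1}^{2L}\delta_{x_{i,l}},\qquad \ell(x_{i,l})=i^2+o(1),\qquad\theta^2:=\frac{\tau^2}{\operatorname{Var}(\zeta_+^\beta)}.$$

We may assume that $m_+^l,m_-^l,\chi^l$ together have at most $l$ atoms, all in $[1/l,1-1/l]$. For an atom of $m_+^l$ or $\chi^l$ with position $s$ and mass $z$, give $\mu$ the mass $z\sqrt{p_l}$ at $s$, and give $dg$ the mass $\sqrt{p_l}$ at $s+t_l\sigma(s)$. For an atom of $m^l_-$ use $s-t_l\sigma(s)$ instead. We call the two new atoms *partners of generation $l$*.

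Choose the positions successively, moving each by $O(l^{-3})$ within its block. Only $O(l^2)$ points have to be avoided. We can therefore keep each atom of generation $l$ at distance at least $l^{-5}$ from the end atoms and from all atoms of generations up to $l$, its partner excepted.

The new masses in $(0,s]$ are smaller than any power of $s$ as $s\downarrow0$, so (L) is unaffected. The same holds for (R). Consider a pair of atoms that are not partners and not both end atoms. If their distance is at most $n^{-1/4}$, one of them has generation at least $n^{1/20}$. The total product mass of such pairs, with $\mu$-atom in $J_n$, is smaller than any power of $1/n$. Pairs at larger distance eventually enter neither (C) nor (7). They affect the uncentered integral in (8) only through a constant, except on the exponentially unlikely event $\sup_s|G_n(s)-s|>n^{-1/4}$, and their total mass is polynomial in $n$. All these pairs are negligible.

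For $y>0$, the partners contribute $a_n^{-1}\sum_{t_l\sqrt n\le y}p_l(m_+^l+\chi^l)$ to $\nu_n(\cdot\times(0,y])$. This tends vaguely to $y^\beta m_+$. Negative $y$ are treated likewise, which proves (C). Their contribution to $w_{n,j}$ is at most $m_+(I_j)+m_-(I_j)$ plus a weighted average of the $\chi^l(I_j)$ over $l\ge l_n$, where $l_n:=\min\{l:t_l\sqrt n\le1\}$. The sequence $(\chi^l(I_j))_j$ has Euclidean norm $\theta$ and maximum $\theta L^{-1/2}$. This proves (I1) and (I2).

By (i) and Lemma A.4, the partners coming from $m^l_\pm$ contribute nothing to the double limit in (I3). Those coming from $\chi^l$ contribute $\theta a_n^{-1}\sum_lp_lR_{n,l}$ to $Y_n(M_{n,K})$. Here $R_{n,l}$ is the centered version of

$$L^{-1/2}\sum_{i:\,x_{i,l}\in M_{n,K}}\mathbb 1\{\tilde G_n(x_{i,l})\ge x_{i,l}+t_l\sigma(x_{i,l})\}.$$

By (A.3) and Bernstein's inequality, $\|R_{n,l}\|_2\le Ce^{-nt_l^2/8}$. Thus the generations with $t_l\sqrt n>y_0$ are uniformly negligible as $y_0\to\infty$. Those with $l>4l_n$ have total weight $o(1)$.

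The remaining generations eventually lie in $[l_n/4,4l_n]$, and $l_n=O(\log^2n)$. For them, $L(l)$ takes at most two adjacent values, and all the $x_{i,l}$ are intermediate. Hence (A.3) and (A.4) give, uniformly over these generations,

$$\operatorname{Cov}(R_{n,l},R_{n,l'})-\operatorname{Cov}\big(\mathbb 1_{\{\zeta\ge t_l\sqrt n\}},\mathbb 1_{\{\zeta\ge t_{l'}\sqrt n\}}\big)\to0.$$

Integrating against $\lambda_n\otimes\lambda_n$ shows that the variance tends to $\theta^2\operatorname{Var}(\zeta_+^\beta)=\tau^2$. This proves (I3). □

## Appendix. Increasing functions of the empirical df

Call a function of $G_n$ *increasing* if it is nondecreasing for the pointwise order. Such functions are nonincreasing in each of the independent variables $U_i$, so they are associated [6]. For square integrable associated variables and real functions $f,h$ that are $1$-Lipschitz in each argument, Newman's inequalities [13] state that

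$$|\operatorname{Cov}(f(V_0),h(V_1,\dots,V_d))|\le\sum_{i=1}^d\operatorname{Cov}(V_0,V_i),\tag{A.1}$$

$$\Big|\mathbb Ee^{it\sum_jV_j}-\prod_j\mathbb Ee^{itV_j}\Big|\le t^2\sum_{j<k}\operatorname{Cov}(V_j,V_k).\tag{A.2}$$

The indicators $\mathbb 1_{\{U_1\le s\}}$ and $\mathbb 1_{\{U_1\le u\}}$ have correlation $e^{-|\ell(s)-\ell(u)|/2}$. Maximal correlation does not increase on passing to independent copies [19]. Hence, for all square integrable $f,h$,

$$\big|\operatorname{Corr}\big(f(G_n(s)),h(G_n(u))\big)\big|\le e^{-|\ell(s)-\ell(u)|/2}.\tag{A.3}$$

The same bound holds for $\xi$, which is a stationary Ornstein–Uhlenbeck process in the time scale $\ell$. By the weighted approximation of [3], on a suitable probability space there are Brownian bridges $B_n$ with

$$\sup_{1/n\le s\le1-1/n}\big(n\sigma^2(s)\big)^{1/8}\,\big|\xi_n(s)-B_n(s)/\sigma(s)\big|=O_{\mathbb P}(1).\tag{A.4}$$

**Lemma A.1.** *There is $p>0$ such that, for all large $n$ and all $j$, each of the events $\{\pm\xi_n\ge1\text{ on }I_j\cap J_n\}$ has probability at least $p$.*

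**Proof.** Consider a sequence of blocks and pass to a subsequence. If $n\sigma^2\to\infty$ on these blocks, use (A.4). Otherwise we may assume by symmetry that they lie in $(0,x/n]$ for a fixed $x$. The two events then contain $\{nG_n(1/(n+1))\ge x+\sqrt x\}$ and $\{G_n(x/n)=0\}$, respectively. These have positive limiting probabilities. □

**Lemma A.2.** *For each $n$, let $(V_{n,j})_j$ be finitely many centered associated variables with $\|V_{n,j}\|_3\le z_{n,j}$ and $\operatorname{Cov}(V_{n,j},V_{n,k})\le2e^{-|j-k|/2}z_{n,j}z_{n,k}$. Suppose that $\sum_jz_{n,j}^2$ is bounded and $\max_jz_{n,j}\to0$. Then $V_n:=\sum_jV_{n,j}$ satisfies $\mathbb Ee^{itV_n}-e^{-t^2\operatorname{Var}(V_n)/2}\to0$ for all $t$.*

**Proof.** Group the indices into runs of length $L$. Two indices at distance $d$ are separated for at most $d$ of the $L$ possible offsets. So, for some offset, the covariances between different runs sum to at most $C/L$. By (A.2), making the sums over the runs independent changes the characteristic function and the variance by $O(1/L)$. The third absolute moments of these sums add up to at most $L^2\sum_jz_{n,j}^3\to0$. Apply Lyapunov's theorem and let $L\to\infty$. □

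**Lemma A.3.** *Let $V_n,V_n'$ be increasing functions of $G_n$ with median zero. If $V_n+V_n'-d_n$ is tight for some constants $d_n$, then $V_n$ is tight.*

**Proof.** By association, both $\{V_n+V_n'\ge0\}$ and $\{V_n+V_n'\le0\}$ have probability at least $1/4$. Hence $d_n$ is bounded. Association also gives $\mathbb P(\pm V_n>x)\le2\,\mathbb P(\pm(V_n+V_n')>x)$. □

**Lemma A.4.** *Assume (4). Put $n_k:=\lfloor n/(4k^2)\rfloor$ and*

$$u_{n,j}:=a_n^{-1}\int_{I_j\cap A_n}\|g(\tilde G_n(s))-\mathbb Eg(\tilde G_n(s))\|_3\,\mu(ds).$$

*Then*

$$u_{n,j}\le3\sum_{1\le k\le\sqrt n/8}e^{-k^2/8}\,\frac{a_{n_k}}{a_n}\,w_{n_k,j}\le C\sum_{1\le k\le\sqrt n/8}e^{-k^2/9}\,w_{n_k,j}.\tag{A.5}$$

*Moreover, for large $n$ and all Borel sets $A\subset A_n$,*

$$p^2\sum_{I_j\subset A}w_{n,j}^2\le\operatorname{Var}Y_n(A)\le C\sum_{I_j\cap A\ne\emptyset}u_{n,j}^2.\tag{A.6}$$

**Proof.** Fix $s\in A_n$, so that $n\sigma^2\ge16$. Consider the random integer $1\vee\lfloor\sqrt n\,|\tilde G_n(s)-s|/\sigma\rfloor$. Its possible values $k$ satisfy $k\le\sqrt n\,\sigma/4$. By Bernstein's inequality, it equals $k$ with probability at most $2e^{-3k^2/8}$.

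For such $k$ we have $n_k\sigma^2\ge1$, and hence $s\in J_{n_k}$. When the random integer equals $k$,

$$|\tilde G_n(s)-s|\le2k\sigma/\sqrt n\le\sigma/\sqrt{n_k}.$$

So $|g(\tilde G_n(s))-g(s)|$ is then bounded by the integrand in (7) at sample size $n_k$. Minkowski's inequality and centering give the first bound in (A.5). The second follows because (4) implies $a_{n_k}\le Ck^Ca_n$.

The upper bound in (A.6) follows from (A.3). On $A_n$ the truncation level $\sigma^2/4$ is at least $\sigma/\sqrt n$, so Lemma A.1 gives $\operatorname{Var}Y_n(I_j)\ge p^2w_{n,j}^2$ for $I_j\subset A_n$. All covariances are nonnegative, and the lower bound follows. □
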